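\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ad}{^\dagger}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kna}{k_{\mathrm{na}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\lin}{span}
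\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\CPT}{CPT}

\title{Exact recovery of quantum processes from few input states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing recovers a quantum channel of Kraus rank $r$ on $\CC^n$ from
$O(rn^2\ln n)$ expectation values, each taken on its own input state. We ask how
many different input states are needed for exact recovery from noiseless data,
when mixed states are allowed. The answer does not grow with the dimension. An
adaptive protocol with $55r^2$ input states and $55rn^2$ expectation values
recovers each channel of Kraus rank at most $r$ with probability one, and its data
exclude every other channel. A known channel can be certified with $3r^2$ input
states. For $r\le n$ the order $r^2$ is optimal in both tasks.

If the inputs are drawn in advance and each channel must still be determined with
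probability one, there is a transition at Kraus rank three. Fourteen states suffice
for $r\le2$, whereas $\Theta(\log n)$ states are necessary and sufficient for every
fixed $r\ge3$. These savings cannot be combined with uniform recovery or with error
bounds linear in the noise: for $2\le r\le n$, either requirement forces at least
$(r-1)(n-r+1)$ input states.
\end{abstract}

\tableofcontents

\section{Introduction}

A process tomography experiment prepares states, sends them through a device and
measures what comes out. For an arbitrary channel on $\CC^n$ the prepared states
have to span all $n\times n$ matrices, so $N$ qubits call for $4^N$ different
preparations. A unitary channel, on the other hand, is fixed by its action on two
suitable states, whatever the dimension \cite{RGK,BKD}.

Channels of low Kraus rank lie between these extremes. Kliesch, Kueng, Eisert and
Gross \cite{KKEG} proved that $O(rn^2\ln n)$ expectation values suffice for Kraus
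rank $r$, without an ancilla. Parameter counting leaves room for at most a
logarithmic saving in that number. It says much less about the number of
preparations, because one output state holds up to $n^2-1$ parameters. In this work
we find out how far the number of preparations can be reduced.

\subsection{Motivation of the measurement model}

In Ref.~\cite{KKEG} every expectation value comes with a freshly drawn pure state,
and guarantees for mixed inputs are listed as a direction for further work. When
preparations are counted, mixed states are essential. Pure inputs must span $\CC^n$
even to single out the identity channel \cite{MK}, so at least $n$ of them are
needed. We therefore keep the ancilla-free model and the reconstruction programs of
Ref.~\cite{KKEG}, but admit mixed inputs and measure many observables on each
output.

It is not obvious that the unitary case should extend to higher rank. The argument
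for unitaries uses that they preserve spectra, so that the eigenvectors of an output
can be matched with those of the input. This fails at Kraus rank two. Moreover, the
Kraus operators of one channel may have very different ranks, and a generic mixed
input is poorly suited to those that act on a small unknown subspace. Our lower
bound shows that this second difficulty has a cost.

\subsection{Our contribution}

All recovery guarantees below concern exact expectation values. They hold for every
channel of Kraus rank at most $r$, with no genericity assumption, and they give
uniqueness among all channels of any rank.
\begin{enumerate}[i)]
\item An unknown channel can be learned with probability one from $55r^2$ adaptively
chosen input states. The protocol uses $55rn^2$ expectation values, so the saving in
preparations is not paid for with more measurement settings.
\item A known channel can be certified with $3r^2$ input states. Some channels need
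$\min\{n,\lfloor(r-1)/2\rfloor\}^2$. Hence both bounds have the optimal order for
$r\le n$.
\item Without adaptivity, $6r^2(\log_2n+3)$ random states determine each channel with
probability one, and $14$ suffice if $r\le2$. For $r\ge3$, every non-adaptive scheme
that succeeds with probability one needs more than $\frac18\log_2n$ states.
\end{enumerate}
The guarantees of Ref.~\cite{KKEG} have two features that ours lack: one draw of the
settings works for all channels at once, and the error is linear in the noise. A
short example shows that each of them requires $\Omega(rn)$ input states for
$2\le r\le n/2$.

\subsection{Related work}

The closest results concern $r=1$. Reich, Gualdi and Koch \cite{RGK} and Baldwin,
Kalev and Deutsch \cite{BKD} identify unitary channels from two states. Goerz, Reich
and Koch \cite{GRK} use three states to define objective functionals in optimal
control. Mayer and Knill \cite{MK} characterize the sets of pure states that identify
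unitaries. Recently, Kuklina, Vasilenko, Volkov and Pechen \cite{KVVP} studied the
same notion of unique determination as we do, for qubit channels of Kraus rank two.
They also showed that channels of full Kraus rank need $n^2$ states. We know of no
earlier dimension-independent bound for exact determination of all channels of a
given Kraus rank $r\ge2$.

Other work counts other resources. Refs.~\cite{KKEG,FGLE,GJ} count expectation
values, and Refs.~\cite{MB,CGOYZ,CO} count channel uses at a given accuracy. Our
results do not bear on the latter question.

Several ideas in the proofs are borrowed. The rigidity of the shift operator behind
Lemma~\ref{lem:extract} is an elementary instance of Arveson's boundary theorem
\cite{Arv}. Lemma~\ref{lem:generic} uses the maximal-rank argument familiar from
spaces of matrices of bounded rank \cite{Fla} and from locally linearly dependent
operators \cite{BS}. Lemma~\ref{lem:prescribe} combines successive orthogonalization
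with a theorem from discrete geometry, following the code construction of Knill,
Laflamme and Viola \cite{KLV} and its treatment by joint numerical ranges \cite{LP}.

\subsection{Experimental considerations}

We count distinct density matrices. If one of them is produced by randomly mixing
pure states, the random label need not be recorded, but the pure components must of
course be available. The same count gives the number of density matrices that must
be propagated in a simulation in order to check that some dynamics implements a
target channel \cite{GRK,KVVP}. Our theorems are statements about identifiability.
What they do and do not imply for noisy data is explained in
Section~\ref{sec:stability}.

\subsection{Notation and terminology}

Throughout, $n\ge2$ and $[m]=\{1,\dots,m\}$. We write $\CPT(\CC^n)$ for the channels
on $\CC^n$, and CP for completely positive. The orthogonal projector onto a subspace
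$\X$ is $\Pi_\X$. A \emph{Gaussian} linear map has independent standard complex
Gaussian entries in orthonormal bases.

Let $R(X)=\sum_bL_bXL_b\ad$ be a CP map. Its \emph{Kraus space} $\lin\{L_b\}$ does
not depend on the representation, and its dimension is the \emph{Kraus rank}. The
\emph{input support} of $R$ is $\ran R\ad(\1)$, the orthogonal complement of the
common kernel of the $L_b$. The \emph{output support} is $\ran R(\1)$, the sum of
their ranges. Both depend only on the Kraus space. If they have dimensions $s$ and
$d$ and the Kraus rank is at most $r$, then
\begin{equation}\label{eq:sd}
 s\le rd\qquad\text{and}\qquad d\le rs,
\end{equation}
because every Kraus operator has rank at most $\min\{s,d\}$.

\section{Results}

\subsection{Measurement model}

A measurement setting is a state $\rho_i$ on $\CC^n$ together with an observable
$A_i\in\Herm(\CC^n)$. It yields the number $y_i=\Tr[A_iT(\rho_i)]$. Several settings
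may share a state. In an \emph{adaptive} protocol, settings may depend on earlier
values $y_i$.

\begin{definition}[Determination]
A list of settings \emph{determines} $T\in\CPT(\CC^n)$ if no other channel gives the
same values. A list of states $\rho_1,\dots,\rho_k$ \emph{determines} $T$ if $T$ is
the only channel with outputs $T(\rho_1),\dots,T(\rho_k)$.
\end{definition}

If settings determine $T$, then so do the states occurring in them. Conversely, $k$
determining states give $kn^2$ determining settings. Our lower bounds are stated for
states and thus allow full tomography of every output.

\subsection{Reconstructions}

The \emph{CPT-fit} \cite{BKD,KKEG} minimizes
$\sum_i(\Tr[A_iT'(\rho_i)]-y_i)^2$ over $T'\in\CPT(\CC^n)$. For noiseless data, $T$
is its unique minimizer exactly when the settings determine $T$. In that case the
constrained trace norm and diamond norm minimizations of Ref.~\cite{KKEG} also return
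$T$. Indeed, the Choi matrix of a trace and hermiticity preserving map obeys
$n\norm{T'}_\diamond\ge\norm{J(T')}_1\ge n$. Channels attain equality in both
places, and the second inequality is strict for all other such maps. Our adaptive
protocol also has a direct reconstruction by linear algebra.

\subsection{Noiseless case}

\subsubsection{Dimension-independent guarantees}

\begin{theorem}[Adaptive recovery]\label{thm:adaptive}
For all $n$ and $r$ there is a randomized adaptive protocol with the following
property. For each $T\in\CPT(\CC^n)$ of Kraus rank at most $r$, given exact
expectation values, with probability one it uses at most
\[
 55\,r^2\ \text{input states}\qquad\text{and}\qquad 55\,rn^2\ \text{settings},
\]
these settings determine $T$, and it outputs Kraus operators of $T$.
\end{theorem}

\begin{theorem}[Certification and optimality]\label{thm:cert}
\leavevmode
\begin{enumerate}[(a)]
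\item Every $T\in\CPT(\CC^n)$ of Kraus rank at most $r$ is determined by some list of
at most $3r^2$ states, which may depend on $T$.
\item Some $T\in\CPT(\CC^n)$ of Kraus rank at most $r$ is not determined by any list
of fewer than $\min\{n,\lfloor(r-1)/2\rfloor\}^2$ states, not even among channels of
Kraus rank at most $r$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}[i)]
\item Since $n^2$ states always suffice, the worst-case number of inputs is
$\Theta(\min\{r,n\}^2)$ in both theorems. Knowing the channel beforehand saves at
most a constant factor.
\item After an initial experiment on the maximally mixed state, the adaptive protocol
has at most $\min\{r,1+\log_2n\}$ rounds.
\item The states in Theorem~\ref{thm:cert}(a) can be traded for three states on the
system and an $r$-dimensional ancilla; see the comment after
Definition~\ref{def:probe}.
\end{enumerate}

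\subsubsection{Non-adaptive inputs}

Let $\kna(n,r)$ be the least $k$ for which there is a probability distribution on
lists of $k$ states such that each channel in $\CPT(\CC^n)$ of Kraus rank at most $r$
is determined with probability one. The states may be correlated in any way, and the
exceptional null set may depend on the channel.

\begin{theorem}[Transition at Kraus rank three]\label{thm:na}
\leavevmode
\begin{enumerate}[(a)]
\item For all $r$, $\ \kna(n,r)\le6r^2(\log_2n+3)$.
\item For $r\le2$, $\ \kna(n,r)\le14$.
\item For $r\ge3$, $\ \kna(n,r)>\frac18\log_2n$.
\end{enumerate}
In particular, $\kna(n,r)=\Theta(\log n)$ for every fixed $r\ge3$.
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}[i)]
\item For fixed $r\ge3$ the optimal number of non-adaptive inputs is thus linear in
the number of qubits, while the number of adaptive inputs is bounded.
\item Part (c) uses the requirement of success probability one. It shows that every
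smaller list fails on an open subset of an explicit family of channels, but gives no
useful estimate of the measure of that subset.
\end{enumerate}

\subsection{Stability and uniformity}\label{sec:stability}

Fix settings that determine $T$, and perturb the data by a vector of Euclidean norm
$\eta$. The values predicted by the CPT-fit are then within $2\eta$ of the true ones.
By the {\L}ojasiewicz inequality (Fact~3 in the appendix), its error is at most
$C\eta^\alpha$, where $C,\alpha>0$ depend on $T$ and on the settings. We have no
quantitative control of these constants, and we make no claim about running the
adaptive protocol on noisy data. In general one cannot have $\alpha>1/2$:

\begin{proposition}[Cost of uniformity and of linear stability]\label{prop:stab}
Let $2\le r\le n$. There is a channel $T_0$ such that, for any $k<(r-1)(n-r+1)$ states
$\rho_i$, some smooth curve $(T_t)_{|t|<1}$ of channels of Kraus rank at most $r$
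passes through $T_0$ with nonzero derivative and satisfies
$T_t(\rho_i)=T_{-t}(\rho_i)$ for all $i$ and $t$.
\end{proposition}

So no such list determines all channels of Kraus rank at most $r$. Moreover, $T_t$ has
distance of order $|t|$ from $T_0$, while their outputs differ by $O(t^2)$.

\section{Analytical details and proofs}

The upper bounds all remove Kraus operators from the channel in stages. A structured
set of inputs reveals some Kraus operators exactly, and every CP map consistent with
the data must contain them (Lemma~\ref{lem:extract}). The operators that remain have a
small joint range (Lemma~\ref{lem:generic}). Trace preservation then confines the
remainder to a known subspace, where the step is repeated. For the lower bound in
Section~\ref{sec:lower}, we show that a short list of inputs always misses some range
of ranks, and we hide two Kraus operators there.

\subsection{Preliminaries}

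Let $D$ be the shift on $\CC^e$, with $D\ket l=\ket{l+1}$ for $l<e$ and $D\ket e=0$.

\begin{definition}[Probes]\label{def:probe}
A \emph{probe} of shape $(a,e)$ is a tuple $G=(G_1,\dots,G_a)$ of linear maps
$G_i:\CC^e\to\CC^n$. Its \emph{input space} is
\[
 S(G)=\lin_\CC\bigl\{G_iG_j\ad,\ G_iDG_j\ad,\ G_iD\ad G_j\ad:\ i,j\in[a]\bigr\}.
\]
The probe \emph{covers} a subspace $\X$ if the vectors $\Pi_\X G_i\ket l$ span $\X$.
\end{definition}

Put $G_x=\sum_ix_iG_i$ for $x\in\CC^a$. By polarization, $S(G)$ is spanned by the
positive semidefinite matrices $G_xBG_x\ad$ with
$B\in\{\1,\ 2\1+D+D\ad,\ 2\1+\mathrm iD-\mathrm iD\ad\}$. Hence \emph{$S(G)$ has a
basis of at most $3a^2$ states}. The action of a map on $S(G)$ can also be read off
from its action on the second factor of the three positive semidefinite operators
$\sum_{i,j}\ketbra ij\otimes G_iBG_j\ad$.

Let $\K$ be a linear space of operators on $\CC^n$. A \emph{relation} is a tuple
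$(Z_1,\dots,Z_e)\in\K^e$ with
\begin{equation}\label{eq:relation}
 \sum_{l=1}^eZ_lG_i\ket l=0\qquad\text{for all }i\in[a].
\end{equation}
We write $\K_G\subseteq\K$ for the span of all entries of all relations. Clearly
$\K'\subseteq\K$ implies $\K'_G\subseteq\K_G$.

Given a basis $L_1,\dots,L_q$ of $\K$, set $L(w)=\sum_bw_bL_b$ and define
\begin{equation}\label{eq:Gamma}
 \Gamma_G:\CC^q\otimes\CC^e\to\CC^a\otimes\CC^n,\qquad
 \Gamma_G(w\otimes x)=\sum_{i=1}^a\ket i\otimes L(w)G_ix .
\end{equation}
This map is linear in $G$. A vector $\sum_lz_l\otimes\ket l$ lies in its kernel if and
only if $(L(z_l))_l$ is a relation.

\subsection{Extracting Kraus operators}

\begin{lemma}[Extraction]\label{lem:extract}
Let the probe $G$ cover $\X$, and let $R$ be a CP map with Kraus space $\K$ and input
support contained in $\X$. From $G$, $\X$ and the restriction of $R$ to $S(G)$ alone,
one can compute operators $K_1,\dots,K_p\in\K$, with $p=\dim\K-\dim\K_G$, such that
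\[
 R-\sum_{b=1}^pK_b(\cdot)K_b\ad
\]
is CP with Kraus space $\K_G$. If another CP map $R'$ has input support in $\X$ and
agrees with $R$ on $S(G)$, then $R'-\sum_bK_b(\cdot)K_b\ad$ is CP as well.
\end{lemma}

\begin{proof}
We first describe the computation. Form
\[
 \Omega=\sum_{i,j}\ketbra ij\otimes R(G_iG_j\ad),\qquad
 \Omega_D=\sum_{i,j}\ketbra ij\otimes R(G_iDG_j\ad),\qquad
 N=\Omega^{-1/2}\,\Omega_D\,\Omega^{-1/2},
\]
with the inverse taken on $\ran\Omega$. Choose any orthonormal basis $u_1,\dots,u_p$ of
\[
 \mathcal U=\{u\in\ran\Omega:\ \norm{N^{e-1}u}=\norm u\},
\]
which will turn out to be a subspace. Let $K_b$ be the operator that vanishes on
$\X^\perp$ and satisfies
\begin{equation}\label{eq:formula}
 \sum_i\ket i\otimes K_bG_i\ket l=\Omega^{1/2}N^{l-1}u_b\qquad(l\in[e]).
\end{equation}
There is at most one such operator, because $G$ covers $\X$.

To analyse this, take linearly independent Kraus operators $L_1,\dots,L_q$ of $R$ and
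let $\Gamma=\Gamma_G$. Then $\Omega=\Gamma\Gamma\ad$ and
$\Omega_D=\Gamma(\1\otimes D)\Gamma\ad$. Write $\Gamma=\Omega^{1/2}V$, where the
partial isometry $V$ maps $(\ker\Gamma)^\perp$ onto $\ran\Omega$, and put
$Q=V\ad V$. We have $N=V(\1\otimes D)V\ad$. For $u\in\ran\Omega$ and $v=V\ad u$, this
gives
\[
 V\ad N^lu=\bigl(Q(\1\otimes D)\bigr)^lv\qquad(l\ge0).
\]
If $u\in\mathcal U$, none of the contractions on the right reduces the norm for
$l\le e-1$. A projector that preserves the norm of a vector fixes it. Therefore
$(\1\otimes D^l)v\in\ran Q$ for $0\le l\le e-1$, and
$\norm{(\1\otimes D^{e-1})v}=\norm v$. Since $D^{e-1}=\ketbra e1$, the last equality
forces $v=w\otimes\ket1$. The other conditions then say that $w$ belongs to
\[
 \mathcal W=\{w\in\CC^q:\ w\otimes\CC^e\perp\ker\Gamma\}.
\]
Conversely, for $w\in\mathcal W$ we have
$N^{l-1}V(w\otimes\ket1)=V(w\otimes\ket l)$, a vector of norm $\norm w$. So
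$w\mapsto V(w\otimes\ket1)$ is an isometry from $\mathcal W$ onto $\mathcal U$, and the
$u_b$ correspond to an orthonormal basis $w_1,\dots,w_p$ of $\mathcal W$. The right
side of \eqref{eq:formula} equals $\Gamma(w_b\otimes\ket l)$. Hence $K_b$ exists and
equals $L(w_b)$.

Complete the $w_b$ to an orthonormal basis of $\CC^q$. Then $L(w_1),\dots,L(w_q)$ are
Kraus operators of $R$. Removing the first $p$ leaves a CP map with Kraus space
$L(\mathcal W^\perp)$. The space $\mathcal W^\perp$ is spanned by the components $z_l$
of the vectors $\sum_lz_l\otimes\ket l\in\ker\Gamma$, so $L(\mathcal W^\perp)=\K_G$.

Finally, $R'$ gives the same $\Omega$ and $\Omega_D$. The analysis applies to $R'$
with the same $u_b$, and thus with the same $K_b$.
\end{proof}

For a space of operators $\K$ and a subspace $\E$, write
$\K\E=\lin\{Kx:K\in\K,\ x\in\E\}$.

\begin{lemma}[The remainder has small range]\label{lem:generic}
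Let $\dim\K\le r$, let $\E\subseteq\CC^n$ be a subspace, and let $G^0$ be a fixed probe
of shape $(a,e)$. Put $G_i=G_i^0+H_i$ with independent Gaussian $H_i:\CC^e\to\E$. With
probability one,
\begin{equation}\label{eq:range}
 \dim(\K_G\,\E)<\frac{re}{a}.
\end{equation}
\end{lemma}

\begin{proof}
Minors of $\Gamma_G$ are polynomials in $H$. So, almost surely, $\Gamma=\Gamma_G$ has
the largest rank that occurs for any $H$. If $\ker\Gamma=0$, then $\K_G=0$ and we are
done. Otherwise $\rank\Gamma<re$.

Let $z=\sum_lz_l\otimes\ket l\in\ker\Gamma$, and let $H'$ be any tuple of maps
$\CC^e\to\E$. We claim that $\Gamma_{H'}z\in\ran\Gamma$. If not, choose vectors $v_j$
such that the $\Gamma v_j$ form a basis of $\ran\Gamma$. For small $t\ne0$, the vectors
$\Gamma_{G+tH'}v_j$ and $t^{-1}\Gamma_{G+tH'}z=\Gamma_{H'}z$ are linearly independent.
This contradicts maximality of the rank.

Now fix $i$, $l$ and $x\in\E$. Take $H'_i=\ketbra xl$ and all other components zero.
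The claim gives $\ket i\otimes L(z_l)x\in\ran\Gamma$. Hence
$\CC^a\otimes\K_G\E\subseteq\ran\Gamma$, and comparing dimensions proves
\eqref{eq:range}.
\end{proof}

\subsection{Proofs of the recovery guarantees}

\subsubsection{Adaptive recovery}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
First measure $T(\1/n)$ with $n^2$ settings. At the start of round $j=1,2,\dots$ we
hold Kraus operators of a CP map $B_j$, with $B_1=0$, such that
\begin{enumerate}[(I)]
\item $T'-B_j$ is CP for every channel $T'$ consistent with the data so far;
\item $R_j=T-B_j$ has Kraus rank at most $r$.
\end{enumerate}
For all consistent $T'$ we have $(T'-B_j)\ad(\1)=\1-B_j\ad(\1)$ and
$(T'-B_j)(\1)=T(\1)-B_j(\1)$. So these maps share an input support $\X_j$ and an
output support $\Y_j$, and both are known. Call their dimensions $s_j$ and $d_j$. If
$s_j=0$, every consistent channel equals $B_j$ and we stop. Otherwise put
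\[
 a_j=\min\Bigl\{s_j,\ \bigl\lceil2\sqrt{rs_j/d_j}\,\bigr\rceil\Bigr\},\qquad
 e_j=\lceil s_j/a_j\rceil .
\]
Draw a Gaussian probe $G$ of shape $(a_j,e_j)$ with values in $\X_j$. It covers $\X_j$
almost surely. For each state in a basis of $S(G)$, measure $d_j^2$ observables that
form a basis of $\Herm(\Y_j)$. After subtracting the known contribution of $B_j$, these
values fix the restriction of $T'-B_j$ to $S(G)$, because its outputs are supported on
$\Y_j$. Apply Lemma~\ref{lem:extract} and add the $p_j$ extracted operators to $B_j$.
This defines $B_{j+1}$ and preserves (I) and (II).

We claim that almost surely
\begin{equation}\label{eq:halve}
 d_{j+1}\le d_j/2 .
\end{equation}
If $a_j=s_j$, then $e_j=1$ and a relation is an operator in the Kraus space of $R_j$
that vanishes on $\X_j$. It is zero, so $R_{j+1}=0$. If $a_j<s_j$, then
$e_j\le2s_j/a_j$ and $a_j^2\ge4rs_j/d_j$. Lemma~\ref{lem:generic} with $\E=\X_j$ and
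$G^0=0$ gives $d_{j+1}<2rs_j/a_j^2\le d_j/2$.

So the protocol stops after at most $1+\log_2n$ rounds. Each round extracts at least
one operator, and $\sum_jp_j$ is the Kraus rank of $T$, so there are also at most $r$
rounds.

It remains to count. The operators extracted in rounds $i\ge j$ form a Kraus
representation of $R_j$, and those from round $i$ have rank at most $d_i$. Thus
$s_j\le\sum_{i\ge j}p_id_i$, and \eqref{eq:halve} yields
\[
 \sum_j\frac{s_j}{d_j}\le\sum_ip_i\sum_{j\le i}2^{j-i}\le2r .
\]
By \eqref{eq:sd} we have $rs_j/d_j\ge1$, so $a_j^2\le9rs_j/d_j$. The number of states is
at most
\[
 1+\sum_j3a_j^2\le1+27r\sum_j\frac{s_j}{d_j}\le1+54r^2 .
\]
The number of settings is at most
\[
 n^2+\sum_j3a_j^2d_j^2\le n^2+27r\sum_js_jd_j\le n^2+54rn^2 . \qedhere
\]
\end{proof}

\subsubsection{Certification}

When the channel is known, the probes of all stages can be merged into one. The reason
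is that an upper left corner of the shift is again a shift.

\begin{proof}[Proof of Theorem~\ref{thm:cert}(a)]
Fix $r$. We prove the following by induction on $s\ge1$.

\emph{Let $\K$ be a space of operators of dimension at most $r$, whose input support
$\X$ has dimension $s$. Put $e=\lceil s/r\rceil$. There is a probe $G$ of shape $(r,e)$
that takes values in $\X$, covers $\X$, and has this property: if CP maps $R,R'$ agree
on $S(G)$, if $R\ad(\1)=R'^\dagger(\1)$, and if the Kraus space of $R$ is contained in
$\K$, then $R=R'$.}

Applied to the Kraus space of $T$, this proves the theorem.

Start with $\E_0=\X$. As long as some $K\in\K$ has $0<\dim K\E_0\le e-1$, replace $\E_0$
by $\E_0\cap\ker K$. Each step removes at most $e-1$ dimensions and enlarges the
subspace of $\K$ that vanishes on $\E_0$, so there are at most $r$ steps. At the end let
\[
 \K^1=\{K\in\K:\ K\E_0=0\},
\]
let $\X_1$ be its input support, and put $\E=\X\cap\X_1^\perp\supseteq\E_0$. Then
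$s_1=\dim\X_1\le r(e-1)<s$, and
\begin{equation}\label{eq:gap}
 \dim K\E\ge e\qquad\text{for every }K\in\K\setminus\K^1 .
\end{equation}

If $\K^1\ne0$, induction provides a probe $G^1$ for $\K^1$, of shape $(r,e_1)$ with
$e_1\le e$. Append zero columns to obtain $G^0$ of shape $(r,e)$. If $\K^1=0$, take
$G^0=0$. Put $G_i=G_i^0+H_i$ with Gaussian $H_i:\CC^e\to\E$. Two things hold almost
surely.

First, $G$ covers $\X=\X_1\oplus\E$. Indeed, the block row $(G_1^0,\dots,G_r^0)$ maps
$\CC^{re}$ onto $\X_1$. Its kernel has dimension $re-s_1\ge\dim\E$, and the block row
$(H_1,\dots,H_r)$ maps that kernel onto $\E$. Second, Lemma~\ref{lem:generic} gives
$\dim\K_G\E<e$, so $\K_G\subseteq\K^1$ by \eqref{eq:gap}. Fix a $G$ with both
properties.

Let $R,R'$ be as in the statement. Both have input support in $\X$.
Lemma~\ref{lem:extract} subtracts the same map from both and leaves CP maps $R_1,R_1'$.
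These agree on $S(G)$ and satisfy $R_1\ad(\1)=R_1'^\dagger(\1)$, and the Kraus space of
$R_1$ lies in $\K^1$. So both have input support in $\X_1$. If $\K^1=0$, both vanish.
Otherwise they agree on
\[
 \Pi_{\X_1}S(G)\Pi_{\X_1}=S(G^0)=S(G^1),
\]
and $R_1=R_1'$ by induction. In both cases $R=R'$.
\end{proof}

\subsubsection{Non-adaptive recovery}

\begin{proof}[Proof of Theorem~\ref{thm:na}(a)]
Let $J\ge0$ be minimal with $2r\,4^J\ge n$. Draw independent Gaussian probes $G^{(j)}$
of shape $(2r,4^j)$ for $j=0,\dots,J$, and use a basis of states of each $S(G^{(j)})$.
Since $J+1\le(\log_2n+3)/2$, these are at most $6r^2(\log_2n+3)$ states.

Fix $T$ and treat the probes in the order $j=J,\dots,0$. Before step $j$ we have a CP
map $B$, depending only on $T$ and the probes already treated, with the following
properties. The map $T'-B$ is CP for every channel $T'$ with the same outputs as $T$.
The map $T-B$ has Kraus rank at most $r$, and its input support $\X$ has dimension at
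most $2r\,4^j$. Initially $B=0$.

By trace preservation, all the maps $T'-B$ have input support $\X$. Almost surely
$G^{(j)}$ covers $\X$, and we add to $B$ the operators from Lemma~\ref{lem:extract}. By
Lemma~\ref{lem:generic} with $\E=\CC^n$, the new remainder almost surely has output
support of dimension less than $4^j/2$. By \eqref{eq:sd}, its input support has
dimension at most $2r\,4^{j-1}$, as required for the next step. After step $0$ the
output support has dimension less than $1/2$. So $B=T$. Then $T'-T$ is CP with zero
input support, and $T'=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:na}(b)]
Use a Gaussian probe $G$ of shape $(2,e)$ with $e=\lceil n/2\rceil$, which costs at most
$12$ states. Add two states $\rho_i\propto W_iW_i\ad$ with independent Gaussian
$n\times n$ matrices $W_1,W_2$.

Let $T$ have Kraus space $\K$ with $\dim\K\le2$. Almost surely $G$ covers $\CC^n$ and
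$\dim\K_G\CC^n\le e-1$. The input support of $\K_G$ then has dimension at most
$2(e-1)<n$, so $\K_G\ne\K$ and $\dim\K_G\le1$. Let $T'$ have the same outputs as $T$.
Lemma~\ref{lem:extract} reduces $T$ and $T'$ to CP maps $R=K(\cdot)K\ad$ and $R'$, with
$R'^\dagger(\1)=K\ad K$ and with $K$ independent of $W_1,W_2$. If $K=0$ we are done.

Otherwise every Kraus operator of $R'$ vanishes on $\ker K$. Hence
$R'(X)=\Psi(KXK\ad)$ for a channel $\Psi$ with input space $\ran K$. This channel fixes
$\sigma_i=KW_iW_i\ad K\ad$ for $i=1,2$. The $\sigma_i$ are positive definite on
$\ran K$, so $\Psi$ also has its outputs on $\ran K$. The pair $(\sigma_1,\sigma_2)$ has
a density on $\Herm(\ran K)^2$. Almost surely, therefore, it has no nontrivial common
invariant subspace, and $\sigma_2^{-1}\sigma_1$ has simple spectrum. In the
decomposition of the fixed points of $\Psi$ (Fact~2), the first property permits only
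one summand, and the second forces its second tensor factor to be trivial. So $\Psi$ is
the identity and $T'=T$.
\end{proof}

\subsection{The logarithmic lower bound}\label{sec:lower}

For $2d\le n$, let $\Phi$ be the partial trace from $\CC^d\otimes\CC^2$ to $\CC^d$, and
regard $\CC^d$ as a subspace of $\CC^n$. For a linear map
$F:\CC^d\otimes\CC^2\to\CC^n$ of operator norm $\norm F<1$, define
\begin{equation}\label{eq:TF}
 T_F(X)=\Phi(F\ad XF)+(\1-FF\ad)^{1/2}X(\1-FF\ad)^{1/2}.
\end{equation}
This is a channel of Kraus rank at most three.

\begin{proposition}[An open set of undetermined channels]\label{prop:open}
Let $k\ge1$ and $n\ge200^k$. For any $k$ states on $\CC^n$ there are $d\le n/2$ and a
nonempty open set of maps $F$ for which these states do not determine $T_F$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:na}(c)]
Let $1\le k\le\frac18\log_2n$, so that $200^k\le n$. Draw $d$ uniformly from
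$[\lfloor n/2\rfloor]$ and then $F$ uniformly from $\{\norm F<1\}$. By
Proposition~\ref{prop:open}, every list of $k$ states fails to determine $T_F$ with
positive probability. The set of failing pairs of a list and a channel is
semialgebraic, hence measurable. By Tonelli's theorem, for every distribution on lists,
some $T_F$ is left undetermined with positive probability.
\end{proof}

To prove the proposition we need to control the matrices $F\ad\rho F$. The next lemma
shows that for inputs of large rank they can be prescribed freely, up to multiples of
the identity.

\begin{lemma}[Prescribing compressions]\label{lem:prescribe}
Let $\rho_1,\dots,\rho_g\in\Herm(\CC^n)$ and let $\E\subseteq\CC^n$ be a subspace.
Suppose that $\rank(\Pi_\E\rho\,\Pi_\E)>6g^4s$ for every nontrivial real linear
combination $\rho$ of the $\rho_j$. Then for any $F:\CC^s\to\CC^n$ and
$H_1,\dots,H_g\in\Herm(\CC^s)$ there are $F':\CC^s\to\E$ and $\mu_j\in\RR$ with
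\[
 (F+F')\ad\rho_j(F+F')=H_j+\mu_j\1\qquad(j\in[g]).
\]
\end{lemma}

\begin{proof}
Let $V$ be the real span of the $\rho_j$, and let $\rho_j^*$ be the dual basis of $V^*$.
A vector $x$ defines $p_x\in V^*$ by $p_x(\rho)=\bra x\rho\ket x$. Call $x$ and $x'$
\emph{$V$-orthogonal} if $\bra x\rho\ket{x'}=0$ for all $\rho\in V$. For given $x$, this
imposes at most $g$ linear conditions on $x'$. Put $c=3g^3s$. Below, eigenvalues refer
to compressions to $\E$, and codimensions are taken within $\E$.

\emph{Step 1: an open cone of functionals.}
Let $\mathcal P$ be the compact set of $\rho\in V$ with unit Frobenius norm and at most
$c$ negative eigenvalues. Its convex hull does not contain $0$. Otherwise
Carath\'eodory's theorem gives $\sum_{i=0}^g\alpha_i\tau_i=0$ with $\tau_i\in\mathcal P$,
$\alpha_i\ge0$ and $\alpha_0>0$. Then $-\tau_0$ has at most $gc$ negative eigenvalues,
so the compression of $\tau_0$ has rank at most $(g+1)c\le6g^4s$, contrary to the
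hypothesis. By separation,
\[
 W=\{p\in V^*:\ p(\rho)>0\text{ for all }\rho\in\mathcal P\}
\]
is a nonempty open cone.

Let $\E'\subseteq\E$ have codimension at most $c$, and let $C$ be the convex cone
generated by the $p_x$ with $x\in\E'$. An element of the dual cone of $C$ is positive
semidefinite on $\E'$. It is therefore zero or a positive multiple of an element of
$\mathcal P$. The bipolar theorem gives $W\subseteq\overline C$. As $W$ is open and $C$
is convex, $W\subseteq C$.

\emph{Step 2: every $p\in W$ equals $p_x$ for some $x$ in any given subspace
$\E'\subseteq\E$ of codimension at most $c-g^3$.}
By Step 1 and Carath\'eodory's theorem for cones, there is a set $X_1\subset\E'$ of at
most $g$ vectors such that $p$ is a nonnegative combination of the $p_x$, $x\in X_1$.
Choose sets $X_2,\dots,X_g\subset\E'$ with the same property, each $V$-orthogonal to all
the earlier ones. This costs fewer than $g^3$ further linear conditions, so Step 1
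applies each time. By the colourful Carath\'eodory theorem (Fact~1),
$p=\sum_i\alpha_ip_{x_i}$ with $x_i\in X_i$ and $\alpha_i\ge0$. The vector
$x=\sum_i\sqrt{\alpha_i}\,x_i$ has $p_x=p$, since the cross terms vanish.

\emph{Step 3: construction of $F'$.}
Diagonalize $H_j-F\ad\rho_jF=\sum_{l=1}^sh_{jl}\ketbra{u_{jl}}{u_{jl}}$ in an
orthonormal basis. Fix $p\in W$ and take $t$ so large that all the functionals
$tp+h_{jl}\rho_j^*$ lie in $W$. Using Step 2, choose one after another vectors
$x_{jl}\in\E$ with $p_{x_{jl}}=tp+h_{jl}\rho_j^*$, each $V$-orthogonal to $\ran F$ and
to the vectors already chosen. This needs at most $gs+g^2s\le c-g^3$ conditions. Set
$F'=\sum_{j,l}\ketbra{x_{jl}}{u_{jl}}$. Then $F\ad\rho_iF'=0$ and
\[
 F'^\dagger\rho_iF'
 =\sum_{j,l}\bigl(tp(\rho_i)+\delta_{ij}h_{jl}\bigr)\ketbra{u_{jl}}{u_{jl}}
 =gt\,p(\rho_i)\1+H_i-F\ad\rho_iF .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
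Let $S$ be the real span of the given states.

\emph{Step 1: choice of the scale $d$.}
For a subspace $V\subseteq S$ put
\[
 \Z(V)=\sum_{\rho\in V}\ran\rho,\qquad\zeta(V)=\dim\Z(V)+k+1 .
\]
Choose $S_0\subseteq S$ to maximize $50^{\dim V}/\zeta(V)$. Set $z=\dim\Z(S_0)$ and
$d=\zeta(S_0)=z+k+1$. Comparison with $V=0$ shows that
$2d\le2(k+1)50^k\le200^k\le n$.

Let $h=\dim S-\dim S_0\le k$. For $j=1,\dots,h$ choose $\rho_j\in S\setminus S_{j-1}$ of
minimal rank $t_j$, and put $S_j=S_{j-1}+\RR\rho_j$ and $\zeta_j=\zeta(S_j)$. Then
\begin{equation}\label{eq:growth}
 50^jd\le\zeta_j\le\zeta_{j-1}+t_j ,
\end{equation}
where the first inequality follows from the choice of $S_0$. Call $j$ a \emph{jump} if
$t_j\ge4\zeta_{j-1}$. If $h\ge1$, then $1$ is a jump by \eqref{eq:growth}. So $[h]$
splits into consecutive blocks, each starting at a jump and containing no other.

Consider a block $\{j,\dots,j+g-1\}$. We have $\zeta_j\le\frac54t_j$, and
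$\zeta_l\le5\zeta_{l-1}$ at its other indices. Hence
$50^gd\le\zeta_{j+g-1}\le5^gt_j/4$, that is, $t_j\ge4\cdot10^gd$. A nontrivial real
combination of $\rho_j,\dots,\rho_{j+g-1}$ lies outside $S_{j-1}$ and so has rank at
least $t_j$. Its compression to $\E=\Z(S_{j-1})^\perp$ has rank at least
\begin{equation}\label{eq:blockrank}
 t_j-2\zeta_{j-1}\ \ge\ t_j/2\ \ge\ 10^g\cdot2d\ >\ 6g^4\cdot2d .
\end{equation}

\emph{Step 2: a special map $F_0$.}
Let $P_1=\sum_{y\le z}\ketbra yy$ on $\CC^d$. On $\CC^d\otimes\CC^2$ define
\[
 P_0=P_1\otimes\ketbra11,\qquad
 H_j=\ketbra{z+j}{z+j}\otimes\bigl(\ketbra11-\ketbra22\bigr)\quad(j\in[h]).
\]
Start with an $F$ whose adjoint maps $\Z(S_0)$ bijectively onto $\ran P_0$. Apply
Lemma~\ref{lem:prescribe} with $s=2d$ to the blocks in increasing order, which
\eqref{eq:blockrank} permits. The correction for the block starting at $j$ has its range
in $\Z(S_{j-1})^\perp$, the common kernel of $S_{j-1}$. It therefore changes neither
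$F\ad\rho_lF$ for $l<j$ nor the restriction of $F\ad$ to $\Z(S_0)$. We obtain $F_0$ and
real numbers $\mu_j$ with
\begin{equation}\label{eq:F0}
 F_0\ad\,\Z(S_0)=\ran P_0,\qquad F_0\ad\rho_jF_0=H_j+\mu_j\1\quad(j\in[h]).
\end{equation}

\emph{Step 3: a second channel for all $F$ near $F_0$.}
Let $P$ be the projector onto $F\ad\Z(S_0)$, let $P^\perp=\1-P$, and put
$\sigma_j=F\ad\rho_jF$. Since $F_0\ad$ is injective on $\Z(S_0)$, the projector $P$
depends continuously on $F$ near $F_0$. At $F_0$ the matrices
$P^\perp\sigma_jP^\perp=H_j+\mu_jP_0^\perp$ are linearly independent, because the $H_j$
are traceless and linearly independent. So near $F_0$ their real span has a dual basis
$\hat\sigma_j$, continuous in $F$, with
$\hat\sigma_j=P^\perp\hat\sigma_jP^\perp$ and $\Tr[\hat\sigma_j\sigma_l]=\delta_{jl}$.
Define
\[
 \omega=\frac{\Phi(P_0^\perp)}{\Tr P_0^\perp}=\frac{2\1-P_1}{2d-z}\succ0,\qquad
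 \Delta_j=\Phi(\sigma_j-P\sigma_jP)-\Tr[P^\perp\sigma_j]\,\omega .
\]
Each $\Delta_j$ is Hermitian, traceless and continuous in $F$. It vanishes at $F_0$, by
\eqref{eq:F0} together with $P_0H_j=0$ and $\Phi(H_j)=0$. Now set
\[
 \Phi'(X)=\Phi(PXP)+\Tr[P^\perp X]\,\omega+\sum_{j=1}^h\Tr[\hat\sigma_jX]\,\Delta_j .
\]
This map preserves the trace. Its last two terms have the Choi matrix
\[
 \omega\otimes(P^\perp)^{\mathsf T}+\sum_j\Delta_j\otimes\hat\sigma_j^{\mathsf T}.
\]
This matrix is supported on $\CC^d\otimes\ran(P^\perp)^{\mathsf T}$, and it is positive
definite there if $F$ is close enough to $F_0$. For such $F$, the map $\Phi'$ is a
channel of Kraus rank at least $d(2d-z)>2$. In particular $\Phi'\ne\Phi$.

By construction $\Phi'(\sigma_j)=\Phi(\sigma_j)$. For $\rho\in S_0$ the matrix
$F\ad\rho F$ is supported on $\ran P$, where $\Phi'$ and $\Phi$ coincide. So the two
channels agree on $F\ad SF$.

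\emph{Step 4: conclusion.}
The space $F\ad SF$ is unchanged when $F$ is rescaled, and injective maps form an open
dense set because $2d\le n$. Thus Step 3 supplies a channel $\Phi'\ne\Phi$ for every $F$
in a nonempty open set of injective maps with $\norm F<1$. Replacing $\Phi$ by $\Phi'$
in \eqref{eq:TF} gives a channel that agrees with $T_F$ on $S$. It differs from $T_F$,
since $X\mapsto F\ad XF$ is surjective.
\end{proof}

\subsection{The remaining lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cert}(b)]
Let $\ell=\min\{n,\lfloor(r-1)/2\rfloor\}$; we may assume $\ell\ge1$. Let $P$ be a
projector of rank $\ell$. For Hermitian $H=PHP$ with $\norm H\le1/2$, define
\[
 T_H(X)=\Tr[(P/2+H)X]\,\ketbra11+\Tr[(P/2-H)X]\,\ketbra22+(\1-P)X(\1-P).
\]
This is a channel of Kraus rank at most $2\ell+1\le r$. Given fewer than $\ell^2$ states,
some admissible $H\ne0$ is orthogonal to all of them. Then $T_H$ and $T_0$ are different
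channels with the same outputs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Put $q=r-1$ and $Q=\sum_{b>q}\ketbra bb$. The $k$ equations
$\sum_{b=1}^q\bra b\rho_i\ket{v_b}=0$ for vectors $v_1,\dots,v_q\in\ran Q$ have
$q(n-q)>k$ complex unknowns. Take a solution with $\sum_b\norm{v_b}^2=1$. For $|t|<1$,
let $T_t$ have the $r$ Kraus operators
\[
 \ketbra1b+t\ketbra2{v_b}\quad(b\in[q]),\qquad
 \Bigl(Q-t^2\sum_b\ketbra{v_b}{v_b}\Bigr)^{1/2}.
\]
This is a smooth curve of channels, and $T_0$ does not depend on the states. The part of
$T_t$ that is odd in $t$ equals $tM$, where
\[
 M(X)=\sum_b\bra bX\ket{v_b}\,\ketbra12+\sum_b\bra{v_b}X\ket b\,\ketbra21 .
\]
We have $M\ne0$, and $M(\rho_i)=0$ for all $i$.
\end{proof}

\section{Conclusion and outlook}

\subsection{Conclusion}

For exact recovery from noiseless data, the $O(rn^2\ln n)$ pure input states of
Ref.~\cite{KKEG} can be replaced by $O(r^2)$ adaptively chosen mixed states, with
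$O(rn^2)$ expectation values in total. For $r\le n$, no smaller order of input states
suffices. Non-adaptive schemes that succeed with probability one need a bounded number
of states for $r\le2$, and a number proportional to $\log n$ for each fixed $r\ge3$.

\subsection{Outlook}

\paragraph{Joint dependence on rank and dimension.}
For $3\le r\le n$, our results place $\kna(n,r)$ between $\Omega(r^2+\log n)$ and
$O(r^2\log n)$. We have not closed this gap when both parameters grow.

\paragraph{Bounded failure probability.}
We do not know whether a dimension-independent number of non-adaptive inputs can
determine each channel of Kraus rank three with probability at least $0.99$.

\paragraph{Noise.}
Proposition~\ref{prop:stab} limits the H\"older exponent of the CPT-fit to $1/2$ in the
worst case. It would be useful to find the best exponent attainable with $O(r^2)$
inputs, and the size of the accompanying constant.

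\appendix
\section{Results quoted from the literature}

\paragraph{Fact 1 (colourful Carath\'eodory theorem for cones \cite{Bar}).}
Let $X_1,\dots,X_g\subset\RR^g$ be nonempty, and let $p$ lie in the convex cone
generated by each $X_i$. Then there are $x_i\in X_i$ such that $p$ lies in the convex
cone generated by $x_1,\dots,x_g$.

\paragraph{Fact 2 (fixed points of channels \cite{Lin,BNPV}).}
Suppose that a channel on a finite-dimensional Hilbert space $\mathcal H$ has a positive
definite fixed point. Then there are an orthogonal decomposition
$\mathcal H=\bigoplus_\alpha\mathcal H_\alpha\otimes\mathcal H'_\alpha$ and positive
definite states $\tau_\alpha$ on $\mathcal H'_\alpha$ such that its fixed points are
exactly the operators $\bigoplus_\alpha X_\alpha\otimes\tau_\alpha$, with arbitrary
operators $X_\alpha$ on $\mathcal H_\alpha$.

\paragraph{Fact 3 ({\L}ojasiewicz inequality \cite{BCR}).}
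Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set,
and let $g$ vanish wherever $f$ does. Then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

\end{document}
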